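# Stable Blocks at Almost Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Sontag and Vijayaraghavan (2019) explain the persistency of the pairwise LP relaxation through *stable blocks*. They find large stable blocks in vision instances and read this as evidence of special structure. We ask how much structure such blocks require, and show that they require almost none. Take any Potts instance with $k$ labels and node costs in $[0,1]$. Multiply its weights by $\lambda$, and give each label a random bias of scale $\sigma$, shared by all nodes. If $\varepsilon(\lambda)$ is the expected fraction of nodes outside the largest $(2,1)$-stable block, then
$$\int_0^\infty \varepsilon(\lambda)^2\,\frac{d\lambda}{\lambda}=O\!\left(\frac{\log k}{\sigma}\right)$$
on every graph. So outside a set of scales whose measure does not grow with the instance, one stable block contains nearly every node. The resulting bound on exceptional scales is optimal in $\sigma$ and $\varepsilon$. We prove the same kind of bound for the levels of an image pyramid.

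## 1 INTRODUCTION

MAP inference in Potts models is NP-hard, yet on vision problems the pairwise LP relaxation usually returns the exact label at almost every pixel. One way to account for this behavior is to identify a property of the input that makes the relaxation succeed, and then check that real inputs have it. Perturbation stability (Bilu and Linial, 2010; Makarychev et al., 2014) is such a property. Lang et al. (2018) proved that the LP is tight on $(2,1)$-stable instances, but real instances are seldom stable as a whole.

Lang et al. (2019) therefore asked only that a *block* of nodes be stable, after an optimal dual solution has adjusted the costs on its boundary. They proved that the LP is persistent on such blocks, and found large ones in segmentation and stereo instances. Persistency alone does not produce large stable blocks, so they concluded that these instances have special structure. Their stereo instances were downsampled and had fewer nodes in large stable blocks, and they suggested resolution as a possible cause.

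This raises a question: *which instances have large stable blocks?* Our answer is that all of them do, at most scales, once ties between labels are broken at random. The scale can be either the strength of the smoothness term or the resolution of the image.

The earlier explanations of persistency that we know of all need a hypothesis about the input. Lang et al. (2021) observe that block stability, being defined through the dual, does not say when it should arise. They assume instead that the instance is close to an expansion-stable one with an additive margin, and bound the $\ell_1$ error of the LP. Meshi et al. (2016) show that tightness on training data carries over to test data. Partial optimality methods (Kovtun, 2003; Gridchyn and Kolmogorov, 2013; Shekhovtsov, 2014) certify labels on a given instance, without promising how many.

We assume only that the node costs are bounded. As in smoothed analysis (Spielman and Teng, 2004) we add noise, but only $k$ random numbers in total. We show the following:

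- For every instance, the squared fraction of nodes outside the largest stable block has bounded integral over scales. The same bound applies to the fraction of nodes where the LP is fractional or wrong.
- The resulting bound on exceptional scales is attained, up to a constant, with two labels.
- The block and its dual certificate can be computed by convex programming. The algorithm of Lang et al. (2019) is a heuristic that solves integer programs.
- For every image, the unstable fraction is square-summable over dyadic resolutions. For Lipschitz costs on an $r\times r$ grid it is $O(r^{-1/2})$, and this rate is sharp.

Several of our tools are standard. The flow form of the dual and its log-sum-exp smoothing appear in Bae et al. (2011). We use the Gumbel-max identity (see Hazan and Jaakkola, 2012), rounding by exponential clocks (Kleinberg and Tardos, 2002; Buchbinder et al., 2013), and min-wise sampling (Broder, 1997). Spending a finite energy across scales is familiar from hierarchical image decompositions (Tadmor et al., 2004) and quantitative differentiation (Cheeger, 2012). The main new step, Theorem 1, converts a bound on energy into an *exactly* optimal dual solution that certifies a large stable block.

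## 2 BACKGROUND

### 2.1 MAP Inference and the Pairwise LP

An instance consists of a graph $G=(V,E)$ with $n$ nodes, labels $L=\{1,\dots,k\}$ with $k\ge2$, node costs $\theta_u\in\mathbb R^k$, and weights $w_{uv}\ge0$. A MAP solution $g$ minimizes
$$Q(f)=\sum_u\theta_u(f(u))+\sum_{uv\in E}w_{uv}\mathbf 1[f(u)\ne f(v)]$$
over labelings $f:V\to L$. After its edge variables are eliminated, the pairwise LP minimizes
$$Q(x)=\sum_u\langle\theta_u,x_u\rangle+\sum_{uv\in E}w_{uv}\,d(x_u,x_v)$$
over probability vectors $x_u$, where $d(p,q)=\frac12\|p-q\|_1$. We write $\mathrm{LP}$ for its value and $e_i$ for the indicator vector of label $i$. A solution $x$ is *persistent* at $u$ if $x_u=e_{g(u)}$.

A *flow* $\eta$ assigns vectors $\eta_{uv}=-\eta_{vu}\in\mathbb R^k$ to the edges. It is *bounded by* $c:E\to\mathbb R_{\ge0}$ if $|\eta_{uv}(i)|\le c_{uv}/2$ for all edges and labels. Put
$$\theta^\eta_u=\theta_u+\sum_v\eta_{uv},\qquad D(\eta)=\sum_u\min_i\theta_u^\eta(i).$$
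For every flow and every feasible $x$,
$$Q(x)=\sum_u\langle\theta^\eta_u,x_u\rangle+\sum_{uv\in E}\big[w_{uv}d(x_u,x_v)-\langle\eta_{uv},x_u-x_v\rangle\big].\tag{1}$$
If $\eta$ is bounded by $w$, every bracket is nonnegative, and for each $x$ some such $\eta$ makes them all zero. The minimax theorem now gives the following.

**Property 1 (Duality).** *$\mathrm{LP}$ is the maximum of $D(\eta)$ over flows bounded by $w$. If $x$ and $\eta$ are optimal, then $x_u$ is supported on minimizers of $\theta_u^\eta$, and $\eta_{uv}(i)=w_{uv}/2$ whenever $x_u(i)>x_v(i)$.*

An optimal flow is also a solution of the usual pairwise dual, with all edge terms equal to zero.

### 2.2 Stable Blocks

Weights $w'$ are a $(\beta,\gamma)$-*perturbation* of $w$ if $w/\beta\le w'\le\gamma w$ on every edge. An instance is $(\beta,\gamma)$-*stable* with solution $g$ if $g$ is the unique MAP solution under every such perturbation.

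For $S\subseteq V$, let $E_S$ be the edges inside $S$ and $E_\partial$ the edges leaving it. Given vectors $\delta_{uv},\delta_{vu}\in\mathbb R^k$ for $uv\in E_\partial$, the *restricted instance* on $S$ has graph $(S,E_S)$ and node costs $\theta_u+\sum_{v\notin S}\delta_{uv}$. The *block dual* maximizes, over $\delta$, the sum of the LP values of the restricted instances on $S$ and $V\setminus S$, plus
$$\sum_{uv\in E_\partial}\min_{i,j}\big(w_{uv}\mathbf 1[i\ne j]-\delta_{uv}(i)-\delta_{vu}(j)\big).$$
Its value is $\mathrm{LP}$, and it is solved by the restriction to $E_\partial$ of any pairwise dual solution (Lang et al., 2019, Proposition 1 and Corollary 2).

**Definition 1 (Stable block).** Fix a MAP solution $g$. A set $S$ is a $(\beta,\gamma)$-*stable block* if, for some solution $\delta$ of the block dual, the restricted instance on $S$ is $(\beta,\gamma)$-stable with solution $g|_S$.

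This is the condition that the experiments of Lang et al. (2019) verify. By their Corollary 1, every LP solution is persistent on every $(2,1)$-stable block.

## 3 STABLE BLOCKS AT MOST SCALES

We first state the main result informally and then build up to it. Proofs omitted from the text are in Appendix A.

**Informal Theorem (see Theorem 2).** *Take any instance and add a small random bias to each label. For all but a bounded number of octaves of the smoothness weight, a single stable block contains almost every node.*

Throughout, fix $\beta\ge2$ and set
$$B=\max(\beta,\,k-1).$$
Call a flow $\tau$ *light* if it is bounded by $w/B$. A light flow can cancel rapid oscillations in the node costs while using little of each edge's capacity. Given $\tau$, let $h(u)$ be a minimizer of $\theta^\tau_u$, and define
$$m_u(i)=\theta_u^\tau(i)-\theta^\tau_u(h(u)),\qquad \mu_u=\min_{i\ne h(u)}m_u(i).$$
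We call $\mu_u$ the *margin* at $u$.

By (1), an LP solution satisfies $\sum_u\langle m_u,x_u\rangle\le \mathrm{LP}-D(\tau)$. This is too weak for our purpose, because an arbitrarily small fractional mass excludes a node from every stable block. For a light flow, we can replace $x_u$ by the uniform distribution on its support.

**Lemma 1.** *Let $\tau$ be light, let $x$ solve the LP, and let $A_u$ be the support of $x_u$. Then*
$$\sum_u\frac1{|A_u|}\sum_{i\in A_u}m_u(i)\le \mathrm{LP}-D(\tau).$$

Stability needs more than integrality. It also needs a suitable optimal dual solution, and $\tau$ is in general not optimal. We construct an optimal flow that equals $\tau$ on the edges not cut by $h$, except next to a set of nodes with small total margin.

**Theorem 1.** *Let $\tau$ be a light flow and $g$ a MAP solution. There is a set $U\subseteq V$ with*
$$\sum_{u\in U}\mu_u\le3\big(Q(g)-D(\tau)\big)$$
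*such that every $S\subseteq V\setminus U$ is a $(\beta,1)$-stable block. If $g$ is constant on $S$, then $S$ is a $(\beta,\gamma)$-stable block for every $\gamma$.*

Thus $V\setminus U$ is one stable block, and so is its intersection with each region of the MAP labeling. To bound $|U|$, we need small margins to be rare.

**Definition 2 (Label bias).** Let $Y_1,\dots,Y_k$ be independent exponential variables of mean one. A *label bias* of scale $\sigma>0$ adds $b_i=\sigma\ln Y_i$ to $\theta_u(i)$ at every node $u$.

The bias amounts to a random change of the class prior. It has no spatial structure.

**Definition 3 (Unstable fraction).** Add a label bias to the instance $(G,\theta,w)$. Then $\varepsilon(\theta,w)$ is the expected fraction of nodes outside the largest $(\beta,1)$-stable block. If there are several MAP solutions, we take the worst one.

The fraction is a semialgebraic function of the costs and weights, so it is measurable. We control its expectation with a smoothed LP value. Let $H$ denote entropy, and let $F(a)=-\sigma\ln\sum_ie^{-a_i/\sigma}=\min_p\,[\langle a,p\rangle-\sigma H(p)]$. For $c:E\to\mathbb R_{\ge0}$, define
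$$\Phi(c)=\max_{\tau\text{ bounded by }c}\ \sum_uF(\theta^\tau_u)=\min_p\ \sum_u\big[\langle\theta_u,p_u\rangle-\sigma H(p_u)\big]+\sum_{uv\in E}c_{uv}\,d(p_u,p_v).\tag{2}$$
The two expressions agree by the minimax theorem.

**Lemma 2.** *Every instance satisfies*
$$\varepsilon(\theta,w)^2\le\frac{6}{\sigma n}\big(\Phi(2w)-\Phi(w/B)\big).$$

Instability at a given scale therefore uses up part of the growth of $\Phi$, and the total growth is limited.

**Theorem 2.** *For every graph, all weights $w\ge0$, and all node costs in $[0,1]$,*
$$\int_0^\infty\varepsilon(\theta,\lambda w)^2\,\frac{d\lambda}\lambda\le\frac{6\ln(2B)}{\sigma}.$$
*In particular, the values of $\ln\lambda$ with $\varepsilon(\theta,\lambda w)\ge\varepsilon_0$ have measure at most $6\ln(2B)/(\sigma\varepsilon_0^2)$.*

*Proof.* The function $\phi(\lambda)=\Phi(\lambda w)/n$ is continuous and nondecreasing. We have $\phi(0)\ge-\sigma\ln k$, and taking every $p_u$ uniform gives $\phi(\lambda)\le1-\sigma\ln k$. So $\phi$ increases by at most 1 in total. A fixed $s>0$ lies in $[\lambda/B,2\lambda]$ for a range of $\ln\lambda$ of length $\ln(2B)$. By Fubini's theorem,
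$$\int_0^\infty\big(\phi(2\lambda)-\phi(\lambda/B)\big)\frac{d\lambda}{\lambda}=\ln(2B)\int_0^\infty d\phi(s)\le\ln(2B).$$
Now apply Lemma 2. ∎

Very small and very large $\lambda$ are easy for trivial reasons. The range between them grows with the instance: on an $r\times r$ grid with unit weights, it can span order $\log r$ octaves. The bound of Theorem 2 does not grow at all. It is also the best possible in $\sigma$ and $\varepsilon_0$.

**Theorem 3.** *Let $k=\beta=2$. There is an absolute constant $c>0$ with the following property. For all $0<\sigma\le1/8$ and $0<\varepsilon_0\le c$, some instance with costs in $[0,1]$ has $\varepsilon(\theta,\lambda w)\ge\varepsilon_0$ for a set of values of $\ln\lambda$ of measure at least $c/(\sigma\varepsilon_0^2)$.*

## 4 FINDING THE BLOCK

The proof of Theorem 1 is constructive. The idea is to weaken the edges as far as possible without changing the LP value.

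For $t\in[0,1]^E$, let $\mathcal I_t$ be the instance with weights $tw$ and node costs $\theta^{(1-t)\tau}$, where products are taken edge by edge. By (1), its objective is
$$Q_t(x)=\sum_u\langle\theta_u^\tau,x_u\rangle+\sum_{uv\in E}t_{uv}\big[w_{uv}d(x_u,x_v)-\langle\tau_{uv},x_u-x_v\rangle\big].\tag{3}$$
Its LP value $\mathrm{LP}_t$ is continuous and nondecreasing in $t$, and equals $\mathrm{LP}$ at $t=\mathbf 1$.

> **Algorithm 1:** `LargeBlock`$(\tau,g)$
>
> 1. Choose $h(u)\in\arg\min_i\theta^\tau_u(i)$ for each $u$.
> 2. Find $t\in[0,1]^E$ minimizing $\sum_et_e$ subject to $\mathrm{LP}_t=\mathrm{LP}$.
> 3. Let $Z$ be the set of nodes $u$ such that some LP solution of $\mathcal I_t$ has $x_u\ne e_{h(u)}$.
> 4. Set $U=Z\cup\{u:g(u)\ne h(u)\}$ and return $V\setminus U$.

Step 2 is a linear program. By Property 1, its constraint says that some flow $\xi$ bounded by $tw$ has $D((1-t)\tau+\xi)\ge\mathrm{LP}$. Step 3 takes one linear program per node. So the algorithm runs in polynomial time given $\tau$ and $g$.

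To achieve the bound of Lemma 2, take $\tau$ to be the maximizer in (2) for $c=w/B$, and run the algorithm on the biased instance. Finding $\tau$ is a smooth concave maximization over a box. An approximate maximizer only adds its error to $\Phi(2w)-\Phi(w/B)$.

Like the algorithm of Lang et al. (2019), ours takes $g$ as input, but it uses $g$ only in the last step. The proof shows that the restricted instance on $V\setminus Z$ is already $(\beta,1)$-stable, with solution $h$.

## 5 IMAGE RESOLUTION

We now keep the weights in a fixed range and vary the resolution. An *image* is a measurable cost function $\vartheta:[0,1]^2\to[0,1]^k$. Its instance at resolution $r$ is the $r\times r$ four-connected grid, where $\theta_u$ is the average of $\vartheta$ over pixel $u$. The weights may be chosen arbitrarily in $[w_-,w_+]$ at each resolution, with $w_->0$, so they may depend on image contrast. Write $\varepsilon_r$ for the unstable fraction.

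**Theorem 4.** *For every image,*
$$\sum_{j\ge0}\varepsilon_{2^j}^2\le\frac6\sigma\left\lceil\log_2\frac{B\,(2w_++\frac12)}{w_-}\right\rceil.$$

In particular, the largest stable block covers an expected fraction of the pixels that tends to one along dyadic resolutions. This needs no regularity of the image. With regularity we obtain a rate.

**Proposition 1.** *If each coordinate of $\vartheta$ is 1-Lipschitz, then $\varepsilon_r\le\sqrt{24w_+/r}\,/\sigma$. For $\vartheta(s_1,s_2)=(s_1,\frac12)$ with unit weights, $\beta=2$ and fixed $\sigma$, we have $\varepsilon_r=\Theta(r^{-1/2})$.*

These results support the suggestion of Lang et al. (2019) that higher resolution favors stability. Our model averages the costs, whereas their stereo experiments recompute costs from downsampled images, so the correspondence is not exact.

## 6 DISCUSSION

Large stable blocks do not by themselves show that an instance is special. Bounded costs, a typical scale and random tie-breaking between labels are enough to produce them. This widens the reach of block stability as an explanation of persistency, because its hypothesis can now be derived.

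Our results have limits. The worst-case constants are too large to predict the percentages seen on benchmark images, although Theorem 1 can be evaluated on any given instance. We choose a particular optimal dual solution, and make no claim about the one a solver happens to return. We also do not prove the stronger $(2,1,\epsilon^*)$-stability of Lang et al. (2019), which allows boundary perturbations of both signs and is not needed for persistency.

Two questions remain. We do not know whether the factor $\log k$ is necessary. Also, our lower bounds use two labels, where the LP is always tight, so the fraction of non-persistent nodes might obey a stronger bound than the unstable fraction.

## A Theory Details

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\eta$ be an optimal flow, and let $y_u$ be uniform on $A_u$. By Property 1,
$$\mathrm{LP}=\sum_u\langle\theta_u^\eta,y_u\rangle=D(\tau)+\sum_u\langle m_u,y_u\rangle+\sum_{uv\in E}\langle\eta_{uv}-\tau_{uv},\,y_u-y_v\rangle.$$
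It suffices to show that each edge term is nonnegative.

Order the labels uniformly at random, and let $f(u)$ be the first label of $A_u$. Then $f(u)$ has law $y_u$, so the term for $uv$ is the expectation of
$$\big[\eta_{uv}(f(u))-\eta_{uv}(f(v))\big]-\big[\tau_{uv}(f(u))-\tau_{uv}(f(v))\big].\tag{4}$$
Condition on the first label $i$ of $A_u\cup A_v$. If $i$ lies in both sets, (4) is zero.

Otherwise we may assume by symmetry that $i\in A_u\setminus A_v$. Then $f(u)=i$, the label $f(v)$ is uniform on $A_v$, and $|A_v|\le k-1$. Since $x_u(i)>x_v(i)$, we have $\eta_{uv}(i)=w_{uv}/2$, so the first bracket is never negative. Both $x_u$ and $x_v$ sum to one, so some $j\in A_v$ has $x_v(j)>x_u(j)$, and hence $\eta_{uv}(j)=-w_{uv}/2$. The first bracket therefore has conditional expectation at least $w_{uv}/(k-1)$. The second bracket is at most $w_{uv}/B\le w_{uv}/(k-1)$. ∎

*Proof of Theorem 1.* Take $h,t,Z,U$ from Algorithm 1. Let $\mathcal X$ be the finite set of node marginals of the vertices of the pairwise LP's feasible polytope. It contains an LP solution for every choice of costs and nonnegative weights on $G$.

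*Step 1: $U$ has small total margin.* By averaging, $\mathcal I_t$ has a single LP solution $x$ with $x_u\ne e_{h(u)}$ for all $u\in Z$. The flow $t\tau$ is light for $\mathcal I_t$ and turns its node costs into $\theta^\tau$. For $u\in Z$, at least half of the labels in the support of $x_u$ differ from $h(u)$. Lemma 1, applied to $\mathcal I_t$, gives
$$\tfrac12\sum_{u\in Z}\mu_u\le\mathrm{LP}_t-D(\tau)\le Q(g)-D(\tau).$$
Equation (1), applied to $g$ and $\tau$, gives $\sum_{u:g(u)\ne h(u)}\mu_u\le Q(g)-D(\tau)$. Together these prove the bound on $U$.

*Step 2: if $uv\in E$, $u,v\notin Z$ and $h(u)=h(v)$, then $t_{uv}=0$.* Every LP solution of $\mathcal I_t$ has $x_u=x_v$, so its bracket for $uv$ in (3) vanishes. Suppose $t_{uv}>0$, and decrease it slightly. The optimal points of $\mathcal X$ keep the value $\mathrm{LP}$, and the finitely many other points stay above it. So $\mathrm{LP}_t$ is unchanged, contradicting the choice of $t$.

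*Step 3: an optimal flow.* In $\mathcal I_t$, subtract a small $\nu>0$ from the cost of every label $i\ne h(u)$ at every $u\notin Z$. As in Step 2, the LP value is unchanged and $x$ remains optimal. Let $\xi$ be an optimal flow for this modified instance. By Property 1, $h(u)$ minimizes its reparametrized cost at each $u\notin Z$. Adding $\nu$ back changes no minimum, and makes $h(u)$ the unique minimizer at these nodes.

Set $\eta=(1-t)\tau+\xi$. This flow is bounded by $(1-t)w/B+tw\le w$ and has $D(\eta)=\mathrm{LP}$. So it is optimal for the original instance. For nodes and edges within $V\setminus Z$, it has three properties:

- (a) $h(u)$ is the unique minimizer of $\theta_u^\eta$.
- (b) If $h(u)=h(v)$, then $\eta_{uv}=\tau_{uv}$. This follows from Step 2.
- (c) If $h(u)\ne h(v)$, then $\eta_{uv}(h(u))-\eta_{uv}(h(v))=w_{uv}$. Indeed, by (a), every LP solution of the original instance equals $h$ outside $Z$, and Property 1 applies.

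*Step 4: stability.* Let $S\subseteq V\setminus Z$. The restriction $\delta$ of $\eta$ to $E_\partial$ solves the block dual. With weights $w'$, the objective of the restricted instance can be written as
$$\sum_{u\in S}\theta^\eta_u(f(u))+\sum_{uv\in E_S}\Big[w'_{uv}\mathbf 1[f(u)\ne f(v)]-\eta_{uv}(f(u))+\eta_{uv}(f(v))\Big].$$
By (a), $h$ is the unique minimizer of the first sum. We check that it also minimizes each bracket when $w'$ is a $(\beta,1)$-perturbation.

If $h(u)=h(v)$, the bracket is zero at $h$. It is always nonnegative, by (b) and $w'_{uv}\ge w_{uv}/B$.

If $h(u)\ne h(v)$, then by (c) the bracket equals $w'_{uv}-w_{uv}\le0$ at $h$. At any labeling it is either zero or at least $w'_{uv}-w_{uv}$.

So the restricted instance is $(\beta,1)$-stable with solution $h|_S$. Only the second case used an upper bound on $w'$, and that case does not occur if $h$ is constant on $S$. Finally, $h=g$ outside $U$. ∎

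### A.2 Proof of Lemma 2

For a positive probability vector $p$, the clocks $Y_i/p_i$ are independent exponentials with rates $p_i$. The index $I(p)$ of the first clock to ring has law $p$. The time $T_1$ at which it rings is exponential with mean one and independent of $I(p)$. Put $c_0=\sigma\,\mathbb E\ln Y_1$. We need four facts.

**(i)** *For $a\in\mathbb R^k$, we have $\mathbb E\min_i(a_i+b_i)=F(a)+c_0$.* Take $p_i\propto e^{-a_i/\sigma}$. Then $a_i+b_i=F(a)+\sigma\ln(Y_i/p_i)$.

**(ii)** *The gap $\mu$ between the two smallest entries of $a+b$ satisfies $\Pr[\mu\le s]\le s/\sigma$.* With the same $p$, we have $\mu=\sigma\ln(T_2/T_1)$, where $T_2$ is the time of the second ring. Given $T_1$ and $I(p)$, the wait $T_2-T_1$ is exponential with rate at most one. Hence
$$\Pr[\mu\le s]\le1-\mathbb E\exp\big(-(e^{s/\sigma}-1)T_1\big)=1-e^{-s/\sigma}\le s/\sigma.$$

**(iii)** *We have $\mathbb E\,b_{I(p)}=-\sigma H(p)+c_0$.* This holds because $b_{I(p)}=\sigma\ln p_{I(p)}+\sigma\ln T_1$.

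**(iv)** *We have $\Pr[I(p)\ne I(q)]\le2d(p,q)$.* Integrating over $Y_i$ gives
$$\Pr[I(p)=I(q)=i]=\Big(\sum_j\max\big(\tfrac{p_j}{p_i},\tfrac{q_j}{q_i}\big)\Big)^{-1}\ge\frac{\min(p_i,q_i)}{\sum_j\max(p_j,q_j)}.$$
With $d=d(p,q)$, the right side sums to $(1-d)/(1+d)\ge1-2d$.

Write $Q^b$ and $D^b$ for the objectives of the biased instance, and $g$ for a MAP solution of it. For any positive probability vectors $p_u$, compare $g$ with the labeling $f(u)=I(p_u)$, which is built from the same variables $Y_i$ as the bias. By (iii) and (iv),
$$\mathbb E\,Q^b(g)\le\sum_u\big[\langle\theta_u,p_u\rangle-\sigma H(p_u)\big]+nc_0+\sum_{uv\in E}2w_{uv}\,d(p_u,p_v).$$
Taking the infimum over $p$ gives $\mathbb E\,Q^b(g)\le\Phi(2w)+nc_0$.

Let $\tau$ attain the maximum in (2) for $c=w/B$. It is light and does not depend on $b$. By (i), $\mathbb E\,D^b(\tau)=\Phi(w/B)+nc_0$. Therefore
$$\mathbb E\big[Q^b(g)-D^b(\tau)\big]\le\Delta:=\Phi(2w)-\Phi(w/B).$$

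Apply Theorem 1 to the biased instance with this $\tau$. For every $s>0$ and every MAP solution $g$,
$$|U|\le\sum_{u\in U}\frac{\mu_u}s+\sum_{u\in V}\Big(1-\frac{\mu_u}s\Big)_+\le\frac{3\,(Q^b(g)-D^b(\tau))}{s}+\sum_{u\in V}\Big(1-\frac{\mu_u}s\Big)_+.$$
By (ii), each term of the last sum has expectation at most $s/(2\sigma)$. Thus $n\,\varepsilon(\theta,w)\le3\Delta/s+ns/(2\sigma)$. The infimum of the right side over $s$ is $\sqrt{6n\Delta/\sigma}$. ∎

### A.3 Proof of Theorem 3

Both of our lower bounds use the following observation.

**Lemma A.1.** *Let $k=2$, and let $S$ be a $(2,1)$-stable block for $g$. Then $g$ remains a MAP solution of the whole instance when the weights of any subset of $E_S$ are halved.*

*Proof.* Let $\delta$ certify $S$. The objective of any labeling is the sum of the two restricted objectives and the reparametrized boundary terms. With two labels the LP is tight, so the block dual has value $Q(g)$. Hence $g$ minimizes every one of these summands. Halving changes only the summand for $S$, which $g$ still minimizes by stability. ∎

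Our instance is built from a bounded martingale that stays near zero for many steps. Each step creates instability at its own scale.

*The martingale.* Let $N=\lfloor1/(9600\,\varepsilon_0)\rfloor$, which is at least 1 when $c$ is small. Set $K=\lceil N/\sigma\rceil$, $a=1/K$ and $\rho=Na$, so that $\sigma/2\le\rho\le\sigma$. Start at $X_0=0$ and move as follows.

- From an *interior* state, meaning $|x|<\rho$, move by $\pm a$ with equal probability.
- From $\pm\rho$, jump to $\pm1$ with probability $1/(K-N+1)$, and otherwise move to $\pm(\rho-a)$.
- The states $\pm1$ are absorbing.

This is a martingale. Let $\psi(x)=x^2/(2\rho)$ for $|x|\le\rho$, and $\psi(x)=|x|-\rho/2$ otherwise. Each step raises $\mathbb E\psi$ by at most $a^2/(2\rho)=\rho/(2N^2)$. At $\pm\rho$, this is because $\psi$ is linear along the jump.

Take $T=2\lfloor N^2/(4\rho)\rfloor\ge N^2/(4\sigma)$. Then $\mathbb E\psi(X_T)\le1/4$, so the chain is absorbed by time $T$ with probability at most $1/2$. On an unabsorbed path, at least one of any two consecutive states is interior. So the probabilities $\pi_t=\Pr[X_{t-1}\text{ is interior}]$ satisfy $\sum_{t=1}^T\pi_t\ge T/4$. It follows that at least $T/8$ indices have $\pi_t\ge1/8$.

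*The instance.* Let $M=2(K-N+1)$ and $V=\{1,\dots,M\}^T$. All transition probabilities are multiples of $1/M$, so we can realize the chain on a uniform $v\in V$, with coordinate $t$ driving step $t$. Set
$$\theta_v=\Big(\frac{1+X_T(v)}2,\ \frac{1-X_T(v)}2\Big).$$
Join nodes that differ only in coordinate $t$ by a *level-$t$ edge* of weight $R^t/M$, where $R=1000MKn$.

Let $z=b_1-b_2$, which is logistic with scale $\sigma$. Up to a constant, the labeling that gives label 1 to the set $A$ costs $\sum_{v\in A}(X_T(v)+z)$ plus $\lambda$ times the weight of its cut. A *$t$-cell* is a set obtained by fixing the first $t$ coordinates. The mean of $X_T$ on a $t$-cell is $X_t$.

Fix $t$, and fix $\lambda$ with $y:=\lambda R^t\in[2a,2.4a]$. After scaling by $\lambda$, the edges of levels below $t$ have total weight at most $2y/R\le a/100$ at each node. Each edge of level above $t$ has weight more than $2n$.

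Let $C$ be a $(t-1)$-cell with interior value $x$. It splits into halves $C^\pm$ on which $X_t=x\pm a$. Call $C$ *critical* if $s:=x+z\in[a/20,a/10]$. This forces $|z|\le\sigma$, where the density of $z$ is at least $1/(6\sigma)$. So $C$ is critical with probability at least $a/(120\sigma)\ge1/(240N)$.

*A MAP solution gives label 2 to all of a critical cell.* Let $A$ be optimal. Since $|X_T+z|\le2$, cutting an edge of level above $t$ is worse than taking $A=\emptyset$. So $A$ is a union of $t$-cells. Put $\alpha^\pm=|A\cap C^\pm|/|C|$ and $\alpha=\alpha^++\alpha^-$. Replacing $A$ by $A\setminus C$ lowers the cost by at least
$$|C|\Big[s\alpha-a(\alpha^--\alpha^+)+y\alpha(1-\alpha)-\frac{a\alpha}{100}\Big].$$
We have $\alpha^--\alpha^+\le\min(\alpha,1-\alpha)\le2\alpha(1-\alpha)$, together with $y\ge2a$ and $s\ge a/20$. So this quantity is positive unless $\alpha=0$.

*A stable block misses a fifth of a critical cell.* Let $S$ be a $(2,1)$-stable block, and halve all edges of $E_S$. Before halving, the edges between $C^-$ and $C^+$ have total weight $y|C|/4$, and weight $y/2$ at each node of $C$. By Lemma A.1, adding $C^-$ to $A$ cannot lower the cost. Dividing the change in cost by $|C|$ gives
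$$0\le\frac{s-a}2+\frac y8+\frac y4\cdot\frac{|C\setminus S|}{|C|}+\frac a{100}\le a\Big(-0.14+0.6\,\frac{|C\setminus S|}{|C|}\Big).$$
Hence $|C\setminus S|\ge|C|/5$.

Summing over cells gives $\varepsilon(\theta,\lambda w)\ge\pi_t/(1200N)$, which is at least $\varepsilon_0$ when $\pi_t\ge1/8$. The ranges of $\ln\lambda$ for different $t$ are disjoint, and each has length $\ln1.2$. Those with $\pi_t\ge1/8$ have total length at least $(T/8)\ln1.2=\Omega\big(1/(\sigma\varepsilon_0^2)\big)$. ∎

### A.4 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Let $\phi_j(\lambda)$ be $\Phi/4^j$ at resolution $2^j$, with $c\equiv\lambda$. Fix $J\ge j$ and put $\ell=2^{J-j}$, so that a coarse pixel is an $\ell\times\ell$ box of fine pixels. We claim that
$$\phi_J(\ell\lambda)\le\phi_j(\lambda)\le\phi_J\big(\ell(\lambda+\tfrac12)\big).\tag{5}$$
We use the minimization in (2), and write $\mathrm{TV}(p)=\sum_{uv}d(p_u,p_v)$.

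For the first inequality, copy a coarse solution to the fine pixels. This multiplies the node terms by $\ell^2$ and $\mathrm{TV}$ by $\ell$.

For the second, average a fine solution $p$ over each box to obtain $\bar p$. By concavity, the mean entropy does not decrease.

To bound $\mathrm{TV}(\bar p)$, join corresponding pixels of adjacent boxes by straight paths. Each fine edge lies on at most $\ell$ such paths, so convexity of $d$ gives $\ell^2\,\mathrm{TV}(\bar p)\le\ell\,\mathrm{TV}(p)$.

Since the costs lie in $[0,1]$, averaging raises the linear cost in a box $u$ by
$$\sum_{v\in u}\langle\theta_v,\bar p_u-p_v\rangle\le\sum_{v\in u}d(\bar p_u,p_v)\le\ell^{-2}\sum_{v,v'\in u}d(p_v,p_{v'}).$$
Route each ordered pair horizontally and then vertically. Each edge of the box is used at most $\ell^3/2$ times, so the increase over all boxes is at most $(\ell/2)\,\mathrm{TV}(p)$. This proves (5).

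Let $q$ be the ceiling in the statement, and put $a_i=\phi_J(2^iw_-/B)$. By Lemma 2, the monotonicity of $\Phi$, and (5),
$$\frac\sigma6\,\varepsilon_{2^j}^2\le\phi_j(2w_+)-\phi_j(w_-/B)\le a_{J-j+q}-a_{J-j}.$$
As in the proof of Theorem 2, the sequence $a_i$ is nondecreasing with total increase at most 1. So the right sides sum to at most $q$ over $0\le j\le J$. Now let $J\to\infty$. ∎

*Proof of Proposition 1.* Take $p_u(i)\propto e^{-\theta_u(i)/\sigma}$, which attains $\Phi(0)$. Differentiating this formula shows that $d(p_u,p_v)\le\|\theta_u-\theta_v\|_\infty/\sigma\le1/(r\sigma)$ for adjacent pixels. There are fewer than $2r^2$ edges, so $\Phi(2w)-\Phi(0)\le4w_+r/\sigma$. Lemma 2 gives the upper bound.

For the lower bound, condition on $|b_1-b_2|\le1/4$, an event of positive probability independent of $r$. The cost of label 1 minus that of label 2 grows by $1/r$ per column, and changes sign in the middle half of the image. Almost surely it vanishes in no column.

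For large $r$, the unique MAP solution cuts each row at the sign change. Indeed, this labeling has the least possible node cost and cuts one edge per row, while a constant row costs $\Omega(r)$ more.

Move this cut $t$ columns to the right, where $1\le t\le\sqrt r/2$. The total node cost rises by at most $t^2$. Suppose $m$ of the $r$ edges of the new cut lie inside a stable block $S$. Halving them saves $m/2$, so Lemma A.1 gives $m\le2t^2\le r/2$. Thus each of these $\lfloor\sqrt r/2\rfloor$ disjoint cuts has at least $r/2$ edges with an endpoint outside $S$. A node meets at most two horizontal edges, so $|V\setminus S|\ge(r/4)\lfloor\sqrt r/2\rfloor$. Dividing by $r^2$ gives $\varepsilon_r=\Omega(r^{-1/2})$. ∎

### A.5 Is the bias necessary?

Without the bias, Theorem 2 fails on a version of the triangle in Lang et al. (2019, Appendix A.2). Let the nodes and the labels both be $\{1,2,3\}$. Set $\theta_u(i)=\mathbf 1[i=u]$, and give all three edges weight $\lambda\le2/3$.

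Splitting each node equally between its two zero-cost labels has objective $3\lambda/2$. Now take the flow with $\eta_{uv}(u)=-\lambda/2$, $\eta_{uv}(v)=\lambda/2$, and zero on the third label. It has $D(\eta)=3\lambda/2$, so this fractional solution is optimal.

The solution is persistent at no node. Hence there is no nonempty stable block for any $\lambda\le2/3$, and the integral in Theorem 2 diverges.
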